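\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[left=2cm,right=2cm,top=.8in,bottom=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\rz}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Undecidability of the Optimal Communication Rate of Topological Secure Aggregation with Pairwise Keys}
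\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological secure aggregation (TSA), every user of a network broadcasts once and must learn the sum of its neighbors' inputs and nothing more. For independent pairwise keys of unrestricted size, Zhang, Yu, Li, Zhao and Caire found the optimal per-user communication rate of rings and left general sparse graphs open. We show that the general question has no algorithmic answer: \textit{for every finite field and every rational $\rho>1$, it is undecidable whether a given network has optimal rate at most $\rho$, even for connected bipartite networks whose degrees are bounded in terms of $\rho$ alone.} This includes the ring's value $\rho=2$. The range of $\rho$ is sharp, since the optimal rate is $1$ exactly for complete and complete bipartite graphs. The result follows from a universality theorem. Any finite system of noncommutative integer polynomial equations can be turned into a network whose optimal rate exceeds $\rho$ by an amount comparable, up to a factor depending on the instance, to the least normalized rank error of a matrix solution. The converse covers all nonlinear schemes and extracts the matrices from them using the entropic polynomial Freiman--Ruzsa theorem. It also follows that the optimal rate can depend on the characteristic of the field and need not be attained at any input length.
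\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized federated learning, each participant repeatedly averages the model updates of its neighbors in a communication graph. Secure aggregation lets it obtain this average without seeing the individual updates. The standard tool is masking by keys shared between pairs of users~\cite{bonawitz}. The information-theoretic study of the problem~\cite{zhaosun} asks how much communication and key material are needed for perfect security.

Topological secure aggregation (TSA)~\cite{regular} poses this question on an arbitrary graph. With a trusted key server and no limit on key size, the topology has no effect on communication: the server gives each user a uniform mask and the sum of its neighbors' masks, and rate $1$ suffices. Zhang, Yu, Li, Zhao and Caire~\cite{ring} removed the server and allowed only independent \textit{pairwise} keys. The complete graph still has rate $1$ in this model~\cite{groupwise}, but they showed that a ring with at least five users has optimal rate $2$. They left open the characterization for general sparse graphs.

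Several problems of network information theory are known to encode algebra. Polynomial equations can be encoded in scalar linear network coding~\cite{dfz}, and the solvability of sum-networks can depend on the characteristic~\cite{raidey}. Li~\cite{li} proved that exact solvability of network coding is undecidable. K\"uhne and Yashfe~\cite{ky} proved undecidability for entropic and almost multilinear matroids, and Yashfe~\cite{yashfe} did so for almost entropic matroids. These reductions are free to prescribe demands, capacities or entropy constraints. In TSA one can choose only an undirected graph. The graph dictates every demand, every user both sends and receives, all users obey the same rate bound, and the keys cost nothing.

\textbf{Contribution.}
We prove that the graph alone can encode any finite system of matrix equations with integer coefficients, and that the optimal rate measures how nearly the system can be solved (Theorem~\ref{thm:univ}). The graphs are bipartite and have bounded degree. Hence no algorithm can compare the optimal rate of a sparse network with $2$, or with any other fixed rational number greater than $1$ (Theorem~\ref{thm:undec}). Comparison with $1$ is easy (Theorem~\ref{thm:one}).

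The proof has two main steps. The first uses the security constraint to exhaust the rate of selected users, so that the messages of the others must form a short code for a family of sums. The second shows that any such code, linear or not, contains an approximate matrix solution. For this we use the theorem of Gowers, Green, Manners and Tao~\cite{ggmt,ggmt2} as a linearity test, in the spirit of~\cite{samorodnitsky}. The final passage to undecidability uses the groups of Kharlampovich~\cite{kharlampovich} and Slobodskoi~\cite{slobodskoi}, an idea that we take from~\cite{ky}.

\emph{Notation.}
$[n]=\{1,\dots,n\}$ and $X_\Ac=(X_i)_{i\in\Ac}$. Entropies are measured in symbols of the input field. A \textit{block} is a column vector of $L$ symbols.

\section{Problem Statement}
\label{sec:problem}

We use the model of~\cite{ring}. Let $\Gc$ be a connected simple graph on $K\ge3$ users, and let $\Nc_k$ be the set of neighbors of user $k$. The inputs $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$.

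\textbf{Pairwise key model.}
Each pair $\{i,j\}$ of users, adjacent or not, shares a key $S_{i,j}$. The keys have arbitrary distributions on finite sets of any size. All keys and inputs are mutually independent. User $k$ holds $\Zc_k=(S_{k,i})_{i\ne k}$.

\textbf{Communication protocol.}
User $k$ broadcasts to $\Nc_k$ one message $X_k$, an arbitrary function of $(W_k,\Zc_k)$. Recovery requires
\begin{equation}
\label{eq:rec}
H\Big(\sum\nolimits_{i\in\Nc_k}W_i\,\Big|\,X_{\Nc_k},W_k,\Zc_k\Big)=0,\qquad k\in[K].
\end{equation}

\textbf{Security model.}
Users are honest but curious and do not collude. Security requires
\begin{equation}
\label{eq:sec}
I\Big(X_{\Nc_k};W_{\Nc_k}\,\Big|\,\sum\nolimits_{i\in\Nc_k}W_i,W_k,\Zc_k\Big)=0,\qquad k\in[K].
\end{equation}

The \textit{rate} of a scheme is $\max_kH(X_k)/L$. The optimal rate $R_X^*(\Gc)$ is the infimum over all lengths $L$ and all schemes. An \textit{$\varepsilon$-scheme} is one in which the left sides of \eqref{eq:rec} and \eqref{eq:sec} are only required to be at most $\varepsilon L$.

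Only addition enters these definitions. If $q=p^\nu$ with $p$ prime, a scheme of length $L$ over $\F_q$ is therefore the same as a scheme of length $\nu L$ over $\F_p$. Independent repetition preserves the rate, so $R_X^*$ and its attainability depend only on $p$. In the proofs we take $q=p$.

\section{Main Result}
\label{sec:main}

A \textit{system} $\Sigma$ is a finite list of polynomials with integer coefficients in noncommuting unknowns. Define its \textit{defect} by
\begin{equation}
\delta_{p,L}(\Sigma)=\min_{M}\frac1L\sum_{\varphi\in\Sigma}\rank\varphi(M),
\qquad
\delta_p(\Sigma)=\inf_{L\ge1}\delta_{p,L}(\Sigma),
\end{equation}
where $M$ assigns an $L\times L$ matrix $M_x$ over $\F_p$ to each unknown $x$, and $1$ is read as the identity matrix.

\begin{theorem}[Universality]
\label{thm:univ}
For each rational $\rho>1$ there are a constant $\Delta(\rho)$ and an algorithm that turns any system $\Sigma$ into a connected bipartite graph $\Gc_\Sigma$ of maximum degree at most $\Delta(\rho)$, such that over every finite field $\F_q$, $q=p^\nu$, the following hold.
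\begin{enumerate}
\item[(a)] For some $c=c(\Sigma,p,\rho)>0$,
\begin{equation}
\label{eq:main}
\rho+c\,\delta_p(\Sigma)\le R_X^*(\Gc_\Sigma)\le\rho+\delta_p(\Sigma).
\end{equation}
\item[(b)] A scheme of rate $\rho$ exists if and only if $\delta_{p,n}(\Sigma)=0$ for some $n$. If the scheme has length $L$, one can take $n=\nu L$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Undecidability]
\label{thm:undec}
Fix a finite field and a rational $\rho>1$. Among connected bipartite graphs $\Gc$ of maximum degree at most $\Delta(\rho)$:
\begin{enumerate}
\item[(a)] no algorithm decides whether $R_X^*(\Gc)\le\rho$;
\item[(b)] no algorithm decides whether a scheme of rate $\rho$ exists, and when one exists, its least length has no computable upper bound in terms of $\Gc$;
\item[(c)] some $\Gc$ has $R_X^*(\Gc)=\rho$ and admits no scheme of rate $\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rate one]
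\label{thm:one}
If $\Gc$ is complete or complete bipartite, then $R_X^*(\Gc)=1$. Every other connected graph of maximum degree $\Delta$ has $R_X^*(\Gc)\ge1+1/(2\Delta)$.
\end{theorem}

The graph and the scheme are constructed in Section~\ref{sec:scheme}. Section~\ref{sec:converse} proves the converse and completes the three proofs. We first comment on the statements.

\textit{1) What is ruled out:}
No algorithm can convert a graph into a linear program, semidefinite program or other semialgebraic optimization problem with rational data whose value is $R_X^*$. Such a value can be compared with $\rho$ by Tarski's decision procedure. The theorems do not rule out approximating $R_X^*$ to a given accuracy.

\textit{2) Impact of the field:}
The system $\{n\}$, consisting of one constant, has defect $0$ if $p\mid n$ and defect $1$ otherwise. The system $\{nx-1\}$ behaves in the opposite way. So for every finite or cofinite set of primes, some network has optimal rate $2$ in exactly those characteristics and a larger optimal rate in all others.

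\textit{3) Vanishing error and leakage:}
We prove the converse for $\varepsilon$-schemes. Thus \eqref{eq:main} and Theorem~\ref{thm:undec}(a) also hold if $R_X^*$ is replaced by the infimum of all $R$ such that $\varepsilon$-schemes of rate at most $R$ exist for every $\varepsilon>0$.

\textit{4) The degree bound:}
The construction gives $\Delta(2)=2772$, which we have not optimized. By Theorem~\ref{thm:one}, $\Delta(\rho)$ must tend to infinity as $\rho$ decreases to $1$.

\section{Proposed Scheme}
\label{sec:scheme}

We pass through an auxiliary problem that has no keys and no security constraint. A \textit{sum instance} consists of a set $\Ic$ of \textit{variables}, a set $\Tc$ of \textit{publishers} and a set $\Jc$ of \textit{demands}. Variable $i$ has a value $W_i\in\F_p^L$. Publisher $t$ sees a set $\Pc_t\subseteq\Ic$ of variables. Demand $j$ is a set $\Tc_j$ of publishers, whose messages must determine the sum over $\Ic_j=\bigcup_{t\in\Tc_j}\Pc_t$. A \textit{linear code with excess $\varepsilon$} consists of messages $U_t=F_tW_{\Pc_t}$, where each matrix $F_t$ has at most $(1+\varepsilon)L$ rows, and decoding matrices $D_{j,t}$ such that identically
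\begin{equation}
\label{eq:code}
\sum_{t\in\Tc_j}D_{j,t}F_tW_{\Pc_t}=\sum_{i\in\Ic_j}W_i,\qquad j\in\Jc.
\end{equation}

\subsection{Motivating Examples}

\begin{example}[Copying a matrix]
\label{ex:copy}
Three publishers see $\{1,2\}$, $\{3,4\}$ and $\{1,3\}$, and send
\[
U=W_2-MW_1,\qquad U'=W_4-M'W_3,\qquad U''=W_1+W_3.
\]
If $M=M'$, then $U+U'+(1+M)U''=W_1+W_2+W_3+W_4$. Comparing coefficients shows that this sum can be decoded only if $M=M'$. The demand leaves $M$ free and forces two publishers to agree on it.\hfill$\lozenge$
\end{example}

\begin{example}[Imposing an equation]
\label{ex:eq}
Three publishers send $W_2-M_xW_1$, $W_3-M_yW_2$ and $W_4-M_zW_1$. Modulo linear functions of these messages,
\[
W_1+W_2+W_3+W_4\equiv(1+M_x+M_yM_x+M_z)W_1.
\]
The sum can be decoded exactly when the matrix in parentheses vanishes. If that matrix has rank $n$, then $n$ extra symbols suffice.\hfill$\lozenge$
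\end{example}

\subsection{From Equations to Sums}
\label{sec:instance}

Call a system \textit{normal} if each of its polynomials has one of the forms
\begin{equation}
\label{eq:normal}
1+x,\qquad 1+x+y,\qquad 1+x+y+z,\qquad 1+x+yx+z,
\end{equation}
with unknowns not necessarily distinct, and if the incidence graph of unknowns and polynomials is connected.

\begin{lemma}
\label{lem:normal}
From any system $\Sigma$ one can compute a normal system $\Sigma'$ such that $\delta_{p,L}(\Sigma')\le\delta_{p,L}(\Sigma)\le c_\Sigma\,\delta_{p,L}(\Sigma')$ for all $p$ and $L$, where $c_\Sigma$ depends only on $\Sigma$.
\end{lemma}

\begin{proof}
Add an unknown $u$ and the polynomial $1+u$. Compute the members of $\Sigma$ from the unknowns and $u=-1$ by additions and multiplications. For each step introduce new unknowns $z$ and $s$. Encode $z=x+y$ by $1+x+y+s$ and $1+z+s$. Encode $z=yx$ by $1+x+yx+s$ and $1+x+z+s$. For each output $z$ add $1+u+z$. To ensure connectivity, also compute $u+x$ for every original unknown $x$, without making it an output.

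Any assignment for $\Sigma$ extends to one in which the output polynomials take the values $\varphi(M)$, $\varphi\in\Sigma$, and all others vanish. This gives the first inequality. By induction along the computation, each $\varphi\in\Sigma$ lies in the two-sided ideal generated by $\Sigma'$ in the free ring. So $\varphi$ is a finite sum of terms $\psi\varphi'\psi'$ with $\varphi'\in\Sigma'$. The value of such a term has rank at most $\rank\varphi'(M)$, which gives the second inequality.
\end{proof}

It therefore suffices to prove Theorem~\ref{thm:univ} for normal $\Sigma$. We build a rooted forest with edges labeled by unknowns. For an edge $e$, write $e^-$ for the parent and $e^+$ for the child.

Each $\varphi\in\Sigma$ gives an \textit{equation tree}. For the first three forms in \eqref{eq:normal} it is a star whose edges leave the root and carry the listed unknowns. For the last form it is the tree of Example~\ref{ex:eq}: the root has edges labeled $x$ and $z$, and an edge labeled $y$ hangs below the first of these. If an unknown $x$ labels the edges $f_{x,1},\dots,f_{x,n_x}$ of the equation trees, add $n_x+1$ further one-edge trees $e_{x,0},\dots,e_{x,n_x}$, each labeled $x$. The \textit{tests} are the pairs
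\[
(e_{x,s-1},e_{x,s})\quad\text{and}\quad(e_{x,s},f_{x,s}),\qquad s\in[n_x].
\]

The variables of the sum instance are the vertices of the forest. There is a publisher for each edge $e$, seeing $\{e^-,e^+\}$, one for each root $r$, seeing $\{r\}$, and one for each test $(e,f)$, seeing $\{e^-,f^-\}$. The demands are the following sets of publishers:
\begin{enumerate}
\item[(D1)] each root alone, and each test alone;
\item[(D2)] for each non-root vertex, its root and the edges of the path from the root to it;
\item[(D3)] for each test $(e,f)$, the test and the edges $e$ and $f$;
\item[(D4)] for each equation tree, all its edges.
\end{enumerate}
Two different publishers see at most one common variable. Each variable is seen by at most $7$ publishers, each publisher lies in at most $4$ demands, and each demand has $|\Tc_j|\le3$ and $|\Ic_j|\le4$.

\begin{proposition}
\label{prop:code}
For every $L$, this instance has a linear code with excess $\delta_{p,L}(\Sigma)$.
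\end{proposition}

\begin{proof}
Take an optimal assignment $M$. Root and test publishers send the sum of the variables they see, which meets (D1). An edge $e$ labeled $x$ sends
\begin{equation}
\label{eq:xi}
\xi_e=W_{e^+}-M_xW_{e^-}.
\end{equation}
Then (D2) is met by decoding down the path, and (D3) is met as in Example~\ref{ex:copy}. For the equation tree $\Theta$ of $\varphi$, with root $r$, substitution gives
\begin{equation}
\label{eq:tree}
\sum_{i\in\Theta}W_i=\varphi(M)W_r+\big(\text{a linear function of the }\xi_e,\ e\text{ an edge of }\Theta\big).
\end{equation}
To meet (D4), let one edge at $r$ also send $\rank\varphi(M)$ linear forms that determine $\varphi(M)W_r$.
\end{proof}

\subsection{The Network}
\label{sec:network}

Fix a positive integer $m$ such that
\begin{equation}
\label{eq:b}
b=1+m(\rho-1)
\end{equation}
is an integer and $b\ge8$. Put $m'=\lceil11m/(\rho-1)\rceil$.

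For each publisher $t$ add a \textit{dummy variable} $o_t$, and put $\Pc_t^+=\Pc_t\cup\{o_t\}$. Let $\Ic^+$ be $\Ic$ together with the dummies. For $i\in\Ic^+$, let $a_i\le7$ be the number of $t$ with $i\in\Pc_t^+$. For each $t$ also add an \textit{empty demand} $j_t$, with $\Tc_{j_t}=\{t\}$ and, by convention, $\Ic_{j_t}=\emptyset$ and $D_{j_t,t}=0$. Let $\Jc^+$ be $\Jc$ together with the empty demands.

We first define a bipartite \textit{skeleton}. Its left vertices are the variables $i\in\Ic^+$, the publishers $t$, a \textit{helper} $h_t$ for each $t$, and the \textit{leaves} introduced below, each of degree one. Its right vertices, called \textit{listeners}, are of three kinds.
\begin{itemize}
\item For each $t$, a listener $g_t$ is adjacent to $\Pc_t^+\cup\{t\}$.
\item For each $j\in\Jc^+$, a listener $j$ is adjacent to $\Ic_j\cup\Tc_j\cup\{h_t:t\in\Tc_j\}$ and to a new leaf $\ell_j$.
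\item A \textit{pad} of a left vertex $v$ is a listener adjacent only to $v$ and a new leaf. Each $i\in\Ic^+$ has $b-a_i\ge1$ pads. Each publisher has $b-3$ pads.
\end{itemize}
To obtain $\Gc_\Sigma$, replace each left vertex by a \textit{class} of $m$ users, each listener by a class of $m'$ users, and each edge by a complete bipartite graph between the two classes.

The graph is bipartite and does not depend on the field. It is connected because $\Sigma$ is normal. Skeleton degrees are at most $b+28$ on the left and $11$ on the right, so we can take $\Delta(\rho)=\max\{(b+28)m',11m\}$.

\subsection{General Scheme}

\begin{proposition}
\label{prop:scheme}
If the sum instance has a linear code with excess $\varepsilon$, then $\Gc_\Sigma$ has a scheme satisfying \eqref{eq:rec} and \eqref{eq:sec} with rate at most $\rho+\varepsilon$.
\end{proposition}

\begin{proof}
All masks below are independent uniform vectors. The key of a pair of users is the list of masks that they share. We first describe the messages of the left vertices on the skeleton, treating each vertex $v$ as a user with input $W_v$.

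Let $i$ and $t$ share a block $\alpha_{i,t}$ whenever $i\in\Pc_t^+$. Let $t$ and $h_t$ share a block $\beta_t$ and a vector $\gamma_t$ of the same length as $U_t$. Let $h_t$ and $\ell_j$ share a block $\kappa_{t,j}$ whenever $j\in\Jc^+$ and $t\in\Tc_j$. The messages have the following components:
\begin{align*}
\text{variable }i:\quad & A_{i,t}=W_i+\alpha_{i,t}\quad\text{for each }t\text{ with }i\in\Pc_t^+,\\
\text{publisher }t:\quad & B_t=W_t-\sum\nolimits_{i\in\Pc_t^+}\alpha_{i,t},\qquad C_t=W_t+\beta_t,\qquad E_t=\gamma_t-F_t(\alpha_{i,t})_{i\in\Pc_t},\\
\text{helper }h_t:\quad & G_{t,j}=W_{h_t}-\beta_t-D_{j,t}\gamma_t+\kappa_{t,j}\quad\text{for each }j\in\Jc^+\text{ with }t\in\Tc_j,\\
\text{leaf }\ell_j:\quad & W_{\ell_j}-\sum\nolimits_{t\in\Tc_j}\kappa_{t,j}.
\end{align*}
In addition, for each pad of $v$, with leaf $\ell$, the vertices $v$ and $\ell$ share a new block $\pi$ and send $W_v+\pi$ and $W_\ell-\pi$, respectively. A variable sends $b$ blocks, a publisher at most $(b+\varepsilon)L$ symbols, a helper at most $5$ blocks, and a leaf one block.

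\textbf{Recovery.}
A pad adds its two blocks. Listener $g_t$ computes $B_t+\sum_{i\in\Pc_t^+}A_{i,t}$. Listener $j\in\Jc^+$ computes, for each $t\in\Tc_j$,
\[
D_{j,t}\big(F_t(A_{i,t})_{i\in\Pc_t}+E_t\big)+C_t+G_{t,j}
=D_{j,t}F_tW_{\Pc_t}+W_t+W_{h_t}+\kappa_{t,j}.
\]
For an empty demand the first term is zero, so no $A_{i,t}$ is needed. Summing over $t$ and adding the block of $\ell_j$ gives the neighborhood sum by \eqref{eq:code}.

\textbf{Proof of security.}
Fix a listener and fix the inputs. Set aside one of the blocks it hears: $B_t$ if the listener is $g_t$, and the block of its leaf otherwise. By the decoding rule, this block is determined by the neighborhood sum and the other components heard.

List those other components in the order $A$, pad blocks, $B$, $C$, $E$, $G$. Each contains, with coefficient $\pm1$, a mask that occurs in no earlier component. The masks are, respectively,
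\[
\alpha_{i,t},\quad\pi,\quad\alpha_{o_t,t},\quad\beta_t,\quad\gamma_t,\quad\kappa_{t,j}.
\]
For $B_t$ we use the fact that $g_t$ is the only listener adjacent to both $t$ and $o_t$. The listed components are therefore jointly uniform. Hence the distribution of everything heard depends on the inputs only through the neighborhood sum.

\textbf{From vertices to classes.}
Choose a \textit{leader} in each class. Every other member $k$ sends $W_k+\mu_k$, where the block $\mu_k$ is shared with the leader. The leader's \textit{effective input} is its own input minus $\sum_k\mu_k$. The left leaders run the scheme above on their effective inputs.

A right user decodes the sum of the adjacent effective inputs and adds the blocks of the adjacent non-leaders. This gives its neighborhood sum. The non-leader blocks are jointly uniform for all inputs. Given these blocks and the inputs, the distribution of the leaders' messages depends only on the neighborhood sum minus the sum of these blocks. No key of a right user has been used on the left side, so \eqref{eq:sec} holds at every right user.

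\textbf{Messages from right to left.}
Let $k$ be a left user, and let $\widetilde W_1,\dots,\widetilde W_n$ be the effective inputs of the adjacent right leaders. The $s$th of these leaders sends the block
\[
\widetilde W_s+\theta_{s,k}-\theta_{s-1,k}+\lambda_{s,k}.
\]
Here $\theta_{0,k}=\theta_{n,k}=0$, each other $\theta_{s,k}$ is shared by leaders $s$ and $s+1$, and $\lambda_{s,k}$ is shared by leader $s$ and user $k$. After user $k$ removes the $\lambda_{s,k}$, these blocks are uniform subject to having sum $\sum_s\widetilde W_s$. Blocks meant for other left users are hidden by masks $\lambda$ that $k$ does not hold and that occur nowhere else. The argument of the previous paragraph now gives \eqref{eq:rec} and \eqref{eq:sec} at $k$. A right leader sends at most $11m$ blocks.

\textbf{Rate.}
Repeat the scheme independently $mm'$ times, rotating the leaders evenly within each class. By \eqref{eq:b}, each left user has rate at most $(m-1+b+\varepsilon)/m\le\rho+\varepsilon$. Each right user has rate at most $(m'-1+11m)/m'\le\rho$.
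\end{proof}

\section{Converse}
\label{sec:converse}

\textit{Proof outline:}
Each listener forces the messages it hears to carry information about the keys shared inside its neighborhood. In $\Gc_\Sigma$ these requirements use the whole rate of the variable classes, so their messages reveal almost nothing about their inputs. They leave one useful block to each publisher class. The publishers' messages thus behave like a code for the sum instance, though possibly a nonlinear one. The tests then force this code to contain the matrices $M_x$.

\subsection{Information Carried about the Keys}

We will often use the following fact: if $S$ is independent of $(Y,Y')$, then $I(X;S|Y)\le I(X;S|Y,Y')$. Let $\Sc_1,\dots,\Sc_n$ be disjoint sets of keys, let $Y$ be a collection of inputs and other keys, and let each $Y_a$ be a subcollection of $Y$. The fact and the chain rule give
\begin{equation}
\label{eq:add}
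I(X;\Sc_1,\dots,\Sc_n|Y)\ge\sum_{a=1}^nI(X;\Sc_a|Y_a).
\end{equation}
Additivity over independent keys is also the idea behind the ring converse of~\cite{ring}. The next lemma bounds the individual terms. It is a variant for partitions of the key lower bound in~\cite{zhaosun}.

\begin{lemma}
\label{lem:key}
Consider an $\varepsilon$-scheme on any graph and a user $j$. Partition $\Nc_j$ into nonempty parts $\Ac_0,\Ac_1,\dots,\Ac_n$. Let $\Bc=\Nc_j\setminus\Ac_0$, and let $\Sc$ be the set of keys joining different parts. Then
\[
I(X_\Bc;\Sc|W_\Bc,\Zc_j)\ge nL-(n+1)\varepsilon L.
\]
\end{lemma}

\begin{proof}
Given $(\Sc,\Zc_j)$, the pairs $(W_{\Ac_a},X_{\Ac_a})$, $0\le a\le n$, and $W_j$ are independent, because they depend on disjoint sets of the remaining keys and inputs. Let $s_a$ be the sum of the inputs in $\Ac_a$. By recovery, $s_a$ has entropy at most $\varepsilon L$ given $X_{\Ac_a}$, $\Sc$, $\Zc_j$, $W_j$ and all the other pairs. Conditional independence lets us drop $W_j$ and the other pairs, so $H(s_a|X_{\Ac_a},\Sc,\Zc_j)\le\varepsilon L$. The sums $s_1,\dots,s_n$ are jointly uniform and independent of the keys. Hence
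\[
I(X_\Bc;W_\Bc,\Sc|\Zc_j)\ge I(X_\Bc;W_\Bc|\Sc,\Zc_j)\ge n(1-\varepsilon)L.
\]
Since $\Ac_0\neq\emptyset$, the inputs $W_\Bc$ are independent of $(\sum_{i\in\Nc_j}W_i,W_j,\Zc_j)$. Security therefore gives $I(X_\Bc;W_\Bc|\Zc_j)\le\varepsilon L$. Subtracting proves the lemma.
\end{proof}

\subsection{From a Scheme to the Sum Instance}

From here on, constants in $O(\cdot)$ depend only on $\Sigma$, $p$ and $\rho$. In particular they do not depend on $L$ or on the scheme.

\begin{proposition}
\label{prop:extract}
Let $\varepsilon\ge0$, and suppose that $\Gc_\Sigma$ has an $\varepsilon$-scheme of length $L$ and rate $R\le\rho+\varepsilon$. Then $R\ge\rho-O(\varepsilon)$. Moreover, there are independent uniform blocks $W_i$, $i\in\Ic$, and random variables $Q$ and $U_t$, $t\in\Tc$, such that for some $\eta=O(\varepsilon L)$ and all $t\in\Tc$, $j\in\Jc$,
\begin{equation}
\label{eq:witness}
I(Q;W_\Ic)\le\eta,\qquad H(U_t|Q)\le L+\eta,\qquad
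H\Big(\sum\nolimits_{i\in\Ic_j}W_i\,\Big|\,Q,U_{\Tc_j}\Big)\le\eta.
\end{equation}
\end{proposition}

\begin{proof}
For $i\in\Ic^+$, let $W_i$ be the sum of the inputs in class $i$. Let $U_t$ be the tuple of messages of class $t$. Let $X^\circ$ and $W^\circ$ be the tuples of all messages and all inputs of the variable classes, including the dummies.

\textit{Step 1: variable classes.}
Apply Lemma~\ref{lem:key} at one user of each of the following listener classes.
\begin{itemize}
\item At $g_t$, take $\Ac_0$ to be class $t$, and the other parts to be the classes in $\Pc_t^+$. Here $n=|\Pc_t^+|$.
\item At the first pad of $i\in\Ic^+$, take $\Ac_0$ to be the leaf class, and split class $i$ into singletons. Here $n=m$.
\item At each other pad of $i$, take $\Ac_0$ to be the leaf class and $\Ac_1$ to be class $i$. Here $n=1$.
\end{itemize}
The resulting key sets are pairwise disjoint, because $|\Pc_t^+\cap\Pc_{t'}^+|\le1$ for $t\ne t'$ and keys inside a class are counted only at its first pad. By \eqref{eq:b}, the values of $n$ add up to
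\[
\sum_{i\in\Ic^+}\big(a_i+m+(b-a_i-1)\big)=|\Ic^+|\,m\rho.
\]
Let $\Sc^\circ$ be the union of these key sets. Let $\Omega$ consist of all keys outside $\Sc^\circ$ and all inputs outside $W^\circ$. Every key of a right user is in $\Omega$. So \eqref{eq:add} gives
\[
H(X^\circ|W^\circ,\Omega)\ge I(X^\circ;\Sc^\circ|W^\circ,\Omega)\ge|\Ic^+|\,m\rho L-O(\varepsilon L).
\]
Since $H(X^\circ)\le|\Ic^+|\,mRL$ and $\Omega$ is independent of $W^\circ$,
\begin{equation}
\label{eq:leak}
0\le I(X^\circ,\Omega;W^\circ)\le|\Ic^+|\,m(R-\rho)L+O(\varepsilon L).
\end{equation}
This proves $R\ge\rho-O(\varepsilon)$ and shows that the mutual information in \eqref{eq:leak} is $O(\varepsilon L)$.

\textit{Step 2: publisher classes.}
Apply Lemma~\ref{lem:key} at $j_t$, splitting class $t$ into singletons and taking $\Ac_0$ to be the rest of the neighborhood. Apply it also with $n=1$ at each of the $b-3$ pads of $t$. These key sets are disjoint. They lie in $\Omega$, because every key in $\Sc^\circ$ has an endpoint in a variable class. The inputs of class $t$ lie in $\Omega$ as well. By \eqref{eq:add} and \eqref{eq:b},
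\[
I(U_t;\Omega)\ge(m+b-3)L-O(\varepsilon L)=(m\rho-2)L-O(\varepsilon L).
\]
As $H(U_t)\le m(\rho+\varepsilon)L$, we obtain $H(U_t|\Omega)\le2L+O(\varepsilon L)$.

\textit{Step 3: the variable $Q$.}
Put $\sigma_t=\sum_{i\in\Pc_t^+}W_i$ and $Q=(X^\circ,\Omega,\sigma_\Tc)$. The dummies make $\sigma_\Tc$ independent of $W_\Ic$, and both are functions of $W^\circ$. Thus
\[
I(Q;W_\Ic)=I(X^\circ,\Omega;W_\Ic|\sigma_\Tc)\le I(X^\circ,\Omega;W^\circ)=O(\varepsilon L).
\]
Recovery at $g_t$ gives $H(\sigma_t|U_t,X^\circ,\Omega)\le\varepsilon L$, while \eqref{eq:leak} gives $H(\sigma_t|X^\circ,\Omega)\ge L-O(\varepsilon L)$. With Step 2,
\[
H(U_t|Q)\le H(U_t|X^\circ,\Omega)-I(U_t;\sigma_t|X^\circ,\Omega)\le L+O(\varepsilon L).
\]
Finally, the classes $h_t$ and $\ell_j$ hold no key in $\Sc^\circ$, so their messages are functions of $\Omega$. Everything available to a user of listener class $j\in\Jc$ is therefore a function of $(Q,U_{\Tc_j})$. Its neighborhood sum differs from $\sum_{i\in\Ic_j}W_i$ by inputs that lie in $\Omega$. Recovery at this user gives the last inequality in \eqref{eq:witness}.
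\end{proof}

\subsection{Extracting the Matrices}

For random variables $Y,Y'$ in a finite vector space over $\F_p$, the \textit{Ruzsa distance} is
\[
\rz[Y;Y']=H(\widetilde Y-\widetilde Y')-\tfrac12H(Y)-\tfrac12H(Y')\ge0,
\]
where $\widetilde Y,\widetilde Y'$ are independent copies of $Y,Y'$. We use two known results.

\textbf{Entropic polynomial Freiman--Ruzsa theorem}~\cite[Theorem~1.3]{ggmt2}.
There is an absolute constant $c_0$ such that, for any $Y,Y'$, some subspace $\Lambda$ satisfies $\rz[Y;U_\Lambda]\le c_0p^3\,\rz[Y;Y']$. Here $U_\Lambda$ is uniform on $\Lambda$.

\textbf{Entropic Balog--Szemer\'edi--Gowers inequality} (\cite{tao}, in the form of \cite[Appendix~A]{ggmt}).
If $Y,Y'$ are jointly distributed and $\zeta=Y+Y'$, then
\begin{equation}
\label{eq:bsg}
\sum_z\Pr(\zeta=z)\,\rz\big[(Y|\zeta=z);(Y'|\zeta=z)\big]\le2H(Y)+2H(Y')+2H(\zeta)-3H(Y,Y').
\end{equation}

\begin{lemma}
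\label{lem:matrix}
Let $Y=(Y^-,Y^+)$ and $Y'$ take values in $\F_p^L\times\F_p^L$. Suppose that $\rz[Y;Y']\le\eta$, $H(Y^-)\ge L-\eta$ and $H(Y)\le L+\eta$. Then $H(Y^+-MY^-)=O(\eta)$ for some $L\times L$ matrix $M$ over $\F_p$.
\end{lemma}

\begin{proof}
Take a subspace $\Lambda$ with $\rz[Y;U_\Lambda]=O(\eta)$, and let $h$ be the entropy of the coset $Y+\Lambda$. Then
\[
2\rz[Y;U_\Lambda]=2h+\dim\Lambda-H(Y),\qquad H(Y)\le h+\dim\Lambda.
\]
It follows that $h=O(\eta)$ and $\dim\Lambda\le L+O(\eta)$. Let $\Lambda^-$ be the projection of $\Lambda$ to the first factor. Since $H(Y^-)\le h+\dim\Lambda^-$, we have $\dim\Lambda^-\ge L-O(\eta)$.

Choose a matrix $M$ with $(w,Mw)\in\Lambda$ for all $w\in\Lambda^-$. On $\Lambda$, the map $(w,w')\mapsto w'-Mw$ has rank at most $\dim\Lambda-\dim\Lambda^-=O(\eta)$. Conditioning on the coset of $Y$ gives $H(Y^+-MY^-)\le h+O(\eta)$.
\end{proof}

\begin{proposition}
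\label{prop:linear}
If \eqref{eq:witness} holds for the sum instance of a normal system $\Sigma$, then $\delta_{p,L}(\Sigma)=O(\eta/L)$.
\end{proposition}

\begin{proof}
\textit{Step 1: conditioning on the edge messages.}
Let $V$ consist of $Q$ and the $U_e$ for all edges $e$ of the forest. For a root or test publisher $t$, put $s_t=\sum_{i\in\Pc_t}W_i$. By (D1) and \eqref{eq:witness},
\[
H(U_t|s_t,Q)=H(U_t|Q)+H(s_t|U_t,Q)-H(s_t|Q)\le3\eta.
\]
So $U_t$ can be replaced by $s_t$ in any demand at a cost of $3\eta$. The root value and the path sums determine all values in a tree. Hence (D2), (D3) and (D4) give, respectively,
\begin{align}
H(W_\Theta|W_r,V)&=O(\eta)&&\text{for each tree $\Theta$ with root $r$,}\label{eq:d2}\\
H(W_{e^+}+W_{f^+}|W_{e^-}+W_{f^-},V)&=O(\eta)&&\text{for each test $(e,f)$,}\label{eq:d3}\\
H\Big(\sum\nolimits_{i\in\Theta}W_i\,\Big|\,V\Big)&=O(\eta)&&\text{for each equation tree $\Theta$.}\label{eq:d4}
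\end{align}
Let $\Rc$ be the set of roots. The forest has $|\Ic|-|\Rc|$ edges, so \eqref{eq:witness} gives $H(W_\Ic|V)\ge|\Rc|L-O(\eta)$. With \eqref{eq:d2}, this yields $H(W_\Rc|V)\ge|\Rc|L-O(\eta)$.

\textit{Step 2: conditioning on one sum per unknown.}
For an edge $e$ put $Y_e=(W_{e^-},W_{e^+})$. For an unknown $x$ put $\zeta_x=Y_{e_{x,0}}+Y_{e_{x,1}}$. By \eqref{eq:d3}, $H(\zeta_x|V)\le L+O(\eta)$.

For a set $\Xc$ of unknowns, let $\Rc_\Xc$ be $\Rc$ without the roots of the trees $e_{x,0}$, $x\in\Xc$. The tuple $W_\Rc$ is a function of $(W_{\Rc_\Xc},\zeta_\Xc)$. Therefore
\begin{equation}
\label{eq:roots}
H(W_{\Rc_\Xc}|V,\zeta_\Xc)\ge H(W_\Rc|V)-H(\zeta_\Xc|V)\ge|\Rc_\Xc|L-O(\eta).
\end{equation}

Fix $x$, and let $\Xc$ consist of all the other unknowns. Given $(V,\zeta_\Xc)$, each of $Y_{e_{x,0}}$, $Y_{e_{x,1}}$ and $\zeta_x$ has entropy at most $L+O(\eta)$, by \eqref{eq:d2} and \eqref{eq:d3}. By \eqref{eq:roots}, the pair $(Y_{e_{x,0}},Y_{e_{x,1}})$ has conditional entropy at least $2L-O(\eta)$. Apply \eqref{eq:bsg} for each value of $(V,\zeta_\Xc)$ and average. Writing $V'$ for $V$ together with all the $\zeta_y$, we get
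\begin{equation}
\label{eq:dist}
\sum_v\Pr(V'=v)\,\rz\big[(Y_{e_{x,1}}|V'=v);(Y_{e_{x,0}}|V'=v)\big]=O(\eta).
\end{equation}

\textit{Step 3: fixing one distribution.}
Let $\Rc'$ be $\Rc$ without the roots of all the trees $e_{x,0}$. Consider the following functions of $v$: the distances in \eqref{eq:dist}; the entropies in \eqref{eq:d2}--\eqref{eq:d4} with $V$ replaced by the event $V'=v$; and $|\Rc'|L-H(W_{\Rc'}|V'=v)$. Each is nonnegative and has mean $O(\eta)$, and their number depends only on $\Sigma$. So for some $v$ they are all $O(\eta)$. For the rest of the proof, all entropies are taken given $V'=v$. In particular, any $n$ roots in $\Rc'$ have joint entropy at least $nL-O(\eta)$.

Apply Lemma~\ref{lem:matrix} to $Y_{e_{x,1}}$ and $Y_{e_{x,0}}$, and call the resulting matrix $M_x$. Define $\xi_e$ by \eqref{eq:xi} with these matrices. Then $H(\xi_{e_{x,1}})=O(\eta)$ for every $x$.

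\textit{Step 4: propagation along the tests.}
Let $(e,f)$ be a test with $e=e_{x,s}$, $s\ge1$, and suppose that $H(\xi_e)=O(\eta)$. Put $w=W_{e^-}+W_{f^-}$. Since
\[
\xi_f=(W_{e^+}+W_{f^+})-M_xw-\xi_e,
\]
\eqref{eq:d3} gives $H(\xi_f|w)=O(\eta)$. Let $\Theta$ be the tree containing $f$, and let $r$ be its root. Both $\xi_f$ and $W_{f^-}$ are functions of $W_\Theta$, and $e^-$ and $r$ are distinct members of $\Rc'$. Thus
\[
H(w|\xi_f)\ge H(W_{e^-}|W_\Theta)\ge H(W_{e^-}|W_r)-H(W_\Theta|W_r)\ge L-O(\eta).
\]
Hence $I(w;\xi_f)=O(\eta)$, and so $H(\xi_f)=O(\eta)$. By induction on $s$, this bound holds for every edge $f$ of every equation tree.

\textit{Step 5: the equations.}
Let $r$ be the root of the equation tree of $\varphi$. By \eqref{eq:tree}, \eqref{eq:d4} and Step 4, $H(\varphi(M)W_r)=O(\eta)$. The kernel of $\varphi(M)$ has dimension $L-\rank\varphi(M)$, so
\[
L-O(\eta)\le H(W_r)\le H(\varphi(M)W_r)+L-\rank\varphi(M).
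\]
Thus $\rank\varphi(M)=O(\eta)$ for every $\varphi\in\Sigma$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:univ} and \ref{thm:undec}}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
By Lemma~\ref{lem:normal} we may assume that $\Sigma$ is normal. Propositions~\ref{prop:code} and~\ref{prop:scheme} give a scheme of rate at most $\rho+\delta_{p,L}(\Sigma)$ for each $L$. Proposition~\ref{prop:extract} with $\varepsilon=0$ shows that no scheme has rate below $\rho$.

By Propositions~\ref{prop:extract} and~\ref{prop:linear}, there is $c>0$ such that an $\varepsilon$-scheme of length $L$ and rate $R$ satisfies
\begin{equation}
\label{eq:final}
c\,\delta_{p,L}(\Sigma)\le\max\{\varepsilon,R-\rho\},\qquad R\ge\rho-O(\varepsilon).
\end{equation}
Indeed, an $\varepsilon$-scheme is also an $\varepsilon'$-scheme for $\varepsilon'=\max\{\varepsilon,R-\rho\}$. Taking $\varepsilon=0$ gives the lower bound in (a), and taking also $R=\rho$ completes (b). Letting $\varepsilon\to0$ in \eqref{eq:final} gives the extension to vanishing error and leakage stated in Section~\ref{sec:main}.
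\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $\Gamma$ be a finitely presented group and $w$ a word in its generators. Take unknowns $x$ and $\bar x$ for each generator and its inverse, and read words as monomials. Let $\Sigma_w$ consist of $x\bar x-1$ and $\bar xx-1$ for each generator, $r-1$ for each relator $r$, and
\begin{equation}
\label{eq:word}
y_1(w-1)z_1+y_2(w-1)z_2-1,
\end{equation}
where $y_1,y_2,z_1,z_2$ are new unknowns.

We need two facts of linear algebra. First, if a permutation matrix $P$ moves $n$ points, then $n/2\le\rank(P-1)\le n$ over any field, because a cycle of length $l$ contributes $l-1$. Second, if $w-1$ takes an $L\times L$ value of rank $n$, then $y_a(w-1)z_a$ can be made any matrix of rank at most $n$. So \eqref{eq:word} can be given rank $\max\{0,L-2n\}$.

(a) Kharlampovich~\cite{kharlampovich} constructed a finitely presented solvable group $\Gamma$ with undecidable word problem. If $w=1$ in $\Gamma$, then $w-1$, and hence $1$, lies in the ideal generated by $\Sigma_w$. As in Lemma~\ref{lem:normal}, the rank $L$ of the identity is then at most a fixed multiple of $\sum_{\varphi\in\Sigma_w}\rank\varphi(M)$. So $\delta_p(\Sigma_w)>0$.

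Suppose that $w\ne1$ in $\Gamma$. Solvable groups are amenable, so $\Gamma$ has a sequence of F\o lner sets $\Phi$. Left multiplication by each generator is an injective partial map of $\Phi$ to itself. Extend it to a permutation of $\Phi$, and assign its matrix to $x$ and the inverse matrix to $\bar x$. Any fixed word acts as left multiplication on all but $o(|\Phi|)$ points. Thus each relator moves $o(|\Phi|)$ points, while $w$ moves $|\Phi|-o(|\Phi|)$ points. The two facts give $\delta_p(\Sigma_w)=0$.

By \eqref{eq:main}, $R_X^*(\Gc_{\Sigma_w})\le\rho$ if and only if $w\ne1$ in $\Gamma$. This proves (a).

(b) For any finitely presented $\Gamma$, the system $\Sigma_w$ has an exact matrix solution over $\F_p$ if and only if $w$ is nontrivial in some finite quotient of $\Gamma$. Indeed, a solution is a homomorphism to $\mathrm{GL}_n(\F_p)$ under which $w$ is nontrivial, by \eqref{eq:word}. Conversely, in the regular representation of such a quotient $w$ moves every point, and the two facts give a solution.

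By Slobodskoi's theorem~\cite{slobodskoi} (see also \cite[Theorem~2.10]{ky}), it is undecidable whether a given word in a given finitely presented group is nontrivial in some finite quotient. Theorem~\ref{thm:univ}(b) now gives the first claim. A computable bound on the length of a scheme would bound the size of a matrix solution, and exhaustive search would decide the same problem.

(c) A finitely presented residually finite group has decidable word problem, since one can enumerate both the consequences of its relators and its finite quotients. So Kharlampovich's group contains some $w\ne1$ that is trivial in every finite quotient. By the proofs of (a) and (b), $\Gc_{\Sigma_w}$ has optimal rate $\rho$ and no scheme of rate $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

The cut-set bound $R_X^*\ge1$ holds on every connected graph, because $X_k$ determines $W_k$ given all keys and all other inputs. On a complete graph it is met by ordinary pairwise masking~\cite{bonawitz,groupwise}. On a complete bipartite graph it is met by pairwise masking within each side. Now let $\Gc$ be any other connected graph, with a scheme of rate $R$.

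\textit{Case 1: two users $j,j'$ at distance two have different neighborhoods.}
Let $\Bc=\Nc_j\cap\Nc_{j'}$, and assume without loss of generality that $\Nc_j\ne\Bc$. Lemma~\ref{lem:key} at $j$, with $\Bc$ split into singletons, gives
\[
I(X_\Bc;\Sc|W_\Bc,\Zc_j,\Zc_{j'})\ge|\Bc|L,
\]
where $\Sc$ consists of keys inside $\Nc_j$. If $\Nc_{j'}\ne\Bc$, apply the lemma at $j'$ with parts $\Nc_{j'}\setminus\Bc$ and $\Bc$. Its key set is disjoint from $\Sc$, $\Zc_j$ and $\Zc_{j'}$, so by \eqref{eq:add} it contributes a further $L$. If $\Nc_{j'}=\Bc$, recovery at $j'$ gives $I(X_\Bc;W_\Bc|\Zc_j,\Zc_{j'})\ge L$. In both cases $H(X_\Bc)\ge(|\Bc|+1)L$, so $R\ge1+1/\Delta$.

\textit{Case 2: all users at distance two have equal neighborhoods.}
Then no shortest path has length three. So nonadjacent users have equal neighborhoods, and $\Gc$ is complete multipartite. By assumption it has at least three parts, and some part $\Pc$ contains two users $k,k'$. Let $\Uc=[K]\setminus\Pc$, pick $j\in\Uc$, and put $\Bc=\Nc_j\setminus\Pc$. This is a nonempty proper subset of $\Uc=\Nc_k=\Nc_{k'}$.

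Let $Y$ consist of $W_\Bc$ and all keys inside $\Uc$. Lemma~\ref{lem:key} at $k$ and at $k'$, with $\Bc$ split into singletons, shows that $H(X_\Bc|Y,\Zc_k)$ and $H(X_\Bc|Y,\Zc_{k'})$ are at most $|\Bc|(R-1)L$. Let $\Sc_1$ be the keys between $\Uc$ and $k$, and $\Sc_2$ the keys between $\Uc$ and $\Pc\setminus\{k\}$. By key independence,
\[
I(X_\Bc;\Sc_1,\Sc_2|Y)\le I(X_\Bc;\Sc_1|Y,\Zc_{k'})+I(X_\Bc;\Sc_2|Y,\Zc_k)\le2|\Bc|(R-1)L.
\]
On the other hand, apply Lemma~\ref{lem:key} at $j$ with parts $\Pc$ and $\Bc$. The keys joining these parts lie in $\Sc_1\cup\Sc_2$, and $\Zc_j$ is contained in $(Y,\Sc_1,\Sc_2)$. So the left side above is at least $L$. Hence $R\ge1+1/(2\Delta)$.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

With pairwise keys, the topology of a bounded-degree network can encode any finite system of matrix equations with integer coefficients. As a result, comparing the optimal TSA rate with a fixed rational threshold is undecidable for every threshold greater than $1$, and the ring formula of~\cite{ring} has no effectively decidable extension to all sparse graphs. It remains open whether $R_X^*$ can be approximated algorithmically, how small the degree bound can be made, and whether linear schemes approach $R_X^*$ on every graph.

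\begin{thebibliography}{99}

\bibitem{bonawitz}
K.~Bonawitz \textit{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \textit{Proc. ACM CCS}, 2017, pp.~1175--1191.

\bibitem{zhaosun}
Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \textit{IEEE Trans. Inf. Theory}, vol.~70, no.~2, pp.~1376--1387, 2024.

\bibitem{regular}
X.~Zhang, Z.~Li, H.~Yu, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Information-theoretic secure aggregation over regular graphs,'' arXiv:2601.19183, 2026.

\bibitem{ring}
X.~Zhang, H.~Yu, Z.~Li, Y.~Zhao, and G.~Caire, ``Optimal communication rate of secure aggregation over ring networks with pairwise keys,'' arXiv:2605.01849, 2026.

\bibitem{groupwise}
Z.~Li, X.~Zhang, Y.~Zhao, H.~Chen, J.~Fan, and G.~Caire, ``The capacity of collusion-resilient decentralized secure aggregation with groupwise keys,'' arXiv:2511.14444, 2025.

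\bibitem{dfz}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linear network codes and systems of polynomial equations,'' \textit{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{raidey}
B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' \textit{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.

\bibitem{li}
C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \textit{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023.

\bibitem{ky}
L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.

\bibitem{yashfe}
G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{ggmt}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \textit{Ann. of Math.}, vol.~201, no.~2, 2025; arXiv:2311.05762.

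\bibitem{ggmt2}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244, 2024.

\bibitem{samorodnitsky}
A.~Samorodnitsky, ``Low-degree tests at large distances,'' in \textit{Proc. ACM STOC}, 2007.

\bibitem{kharlampovich}
O.~G. Kharlampovich, ``A finitely presented solvable group with unsolvable word problem,'' \textit{Math. USSR-Izv.}, vol.~19, no.~1, pp.~151--169, 1982.

\bibitem{slobodskoi}
A.~M. Slobodskoi, ``Unsolvability of the universal theory of finite groups,'' \textit{Algebra and Logic}, vol.~20, 1981.

\bibitem{tao}
T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \textit{Combin. Probab. Comput.}, vol.~19, no.~4, 2010.

\end{thebibliography}

\end{document}
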